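# Linearization and Gaussian equivalence of deep random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the features of a deep random network whose widths, input dimension and sample size grow proportionally. Schröder, Dmitriev, Cui and Loureiro conjectured that their population covariance is within bounded Frobenius distance of that of a noisy linear network. We first prove this at every fixed depth, for Gaussian rainbow weights and arbitrary Lipschitz activations. The order of the bound is optimal. We then consider ridge-penalized learning with a convex loss, such as the logistic or hinge loss, from a teacher with a random readout. For centered features that are any Lipschitz function of a Gaussian vector, we show that the limiting training objective and test error depend only on the covariance. Together, the two results allow the deep network to be replaced by its linearization.

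## 1. Introduction

### 1.1. Background

In the *deep random features model*, an input $h_0=x$ passes through random layers $h_\ell=\sigma_\ell(W_\ell h_{\ell-1})$, and only a linear readout of the last layer is trained. A second network, the teacher, produces the labels. All dimensions and the sample size are of order $d$. In a *Gaussian rainbow network* [11, 21], the rows of $W_\ell$ are independent $N(0,C_\ell/d)$ vectors, where $C_\ell$ may depend on the earlier weights.

The formulas proposed for the learning curves of this model rest on two conjectures.

The first concerns the covariance $\Omega_\ell$ of $h_\ell$ over $x$, with the weights held fixed. For centered inputs and activations, put $\Omega_0^{\rm lin}=\Omega_0$ and
$$\Omega^{\rm lin}_\ell=\kappa_{1,\ell}^2\,W_\ell\Omega^{\rm lin}_{\ell-1}W_\ell^T+\kappa_{*,\ell}^2\,I.\tag{1.1}$$
Here $\kappa_{1,\ell}=E\sigma_\ell'(N)$ and $\kappa_{*,\ell}^2=\operatorname{Var}\sigma_\ell(N)-r_\ell\kappa_{1,\ell}^2$, where $N$ is centered normal with variance $r_\ell=\operatorname{tr}(C_\ell\Omega_{\ell-1}^{\rm lin})/d$. For i.i.d. weights, this recursion was proposed in [4, 20]. The *linearization conjecture* of [21] asserts that
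$$\|\Omega_L-\Omega_L^{\rm lin}\|_F\lesssim1,\tag{1.2}$$
and makes the same assertion for the teacher and for the student–teacher cross-covariance. The matrices themselves typically have Frobenius norm of order $\sqrt d$. The proof in [21] covers at most two hidden layers. For i.i.d. weights, [9] finds the limiting spectrum of the sample kernel at any depth, but a spectrum does not identify the matrices in (1.2).

The second is the *Gaussian equivalence conjecture*, stated for deep random features in [20] after related conjectures in [10, 15]. It asserts that, under a general convex loss, the test error is asymptotically unchanged if the features are replaced by Gaussian vectors with the same second moments. It is known for one hidden layer [12, 17]. At greater depth, there are results for ridge regression [20, 21], for regression with i.i.d. weights and smooth activations [1], and for the different problem of Bayes-optimal inference [2].

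The general theorem of [17] assumes that the projections of the features are asymptotically normal, uniformly over the parameter set. With one hidden layer, one verifies this for readouts with small coordinates. Depth creates an obstacle: a column $\theta$ of $W_L$ has small coordinates, but $W_L^T\theta$ can put constant weight on a single neuron of the preceding layer.

### 1.2. Proposed research

In Section 2 we prove (1.2) at every fixed depth. We allow biases, skip connections and uncentered activations such as the ReLU, in which case the coefficients in (1.1) vary from neuron to neuron. Beyond the first layer, the preactivations are not Gaussian over the input. They are Gaussian over the newest weights, however, so we carry out the Hermite expansion in those weights. The mean squared error then becomes a power series in the correlation between the representations of two independent inputs.

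In Section 3 we prove Gaussian equivalence. This part does not require random weights. It applies to any Lipschitz feature map, including a pretrained network applied to the output of a Lipschitz generator. We assume no central limit theorem for the features. Instead, we show that the trained readout is itself a concentrated random vector with negligible mean, and that the inner product of two independent vectors of this kind is asymptotically normal.

Several ingredients come from earlier work. Separating the linear part of an entrywise transformation, and bounding the remainder entry by entry, is used in [6] and [24, Lemmas 4.2–4.4]. Our central limit theorem is a relative of results on typical projections [5, 23] and on inner products of log-concave vectors [14]. The leave-one-out expansion follows [7, 8], and its use in a Lindeberg comparison follows [12]. Concentration of the trained readout for Lipschitz functions of Gaussian vectors appears in [22].

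We do not treat growing depth, discontinuous activations, or penalties other than the ridge. Section 2 requires Gaussian weights.

### 1.3. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A random vector is *$K$-regular* if it is a $K$-Lipschitz function of a standard Gaussian vector of some finite dimension. Appendix A collects the properties of such vectors.

The constant $K\ge1$ and the depth $L$ are fixed. Constants $C$ may depend on them and, where relevant, on the loss and the penalty. They do not depend on $d$.

We write $\xi=O_*(a)$ if $(E|\xi|^q)^{1/q}\le C_qa$ for every $q\ge1$. By the inequalities of Minkowski and Hölder, such bounds can be added and multiplied. In particular, a vector with $N$ entries that are uniformly $O_*(a)$ has norm $O_*(\sqrt N a)$.

## 2. Linearization of the population covariance

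### 2.1. The networks and their linearization

We describe the student ($\alpha=1$) and the teacher ($\alpha=2$) together. Let the input $H_0=x$ be $K$-regular, of dimension at most $Kd$. Let $Z_1,\dots,Z_L$ be standard Gaussian matrices with at most $Kd$ rows and columns, independent of each other and of $x$. Define
$$W_\ell^\alpha=d^{-1/2}Z_\ell^\alpha A_\ell^\alpha,\qquad h_\ell^\alpha=\sigma_\ell^\alpha(W_\ell^\alpha H_{\ell-1}+b_\ell^\alpha),\qquad H_\ell=(H_{\ell-1},h_\ell^1,h_\ell^2).\tag{2.1}$$
Here $Z_\ell^\alpha$ consists of the first $p_\ell^\alpha$ rows of $Z_\ell$. We assume that $\|A_\ell^\alpha\|\le K$ and that $\sigma_\ell^\alpha$ is $K$-Lipschitz and acts coordinatewise. The matrices $A_\ell^\alpha$, the biases and the activations may depend on $Z_1,\dots,Z_{\ell-1}$.

If $A_\ell^\alpha$ reads only the block $h_{\ell-1}^\alpha$, we obtain two rainbow networks whose corresponding rows may be correlated. Unequal depths are covered by taking $p_\ell^\alpha=0$, in which case the index $\alpha$ is ignored at that layer.

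We now define a map $\mathcal T_\ell$ on pairs $(m,\Sigma)$ consisting of a mean and a covariance. Dropping the index $\ell$, set
$$\mu^\alpha=W^\alpha m+b^\alpha,\qquad r^{\alpha\alpha'}=d^{-1}\operatorname{tr}\big(A^\alpha\Sigma (A^{\alpha'})^T\big).$$
Let $(N^1,N^2)$ be centered normal with covariance $r$. Write
$$\sigma^\alpha(\mu_i^\alpha+N^\alpha)=\kappa_{0,i}^\alpha+\kappa_{1,i}^\alpha N^\alpha+\rho_i^\alpha,\tag{2.2}$$
where $\rho_i^\alpha$ is orthogonal to $1$ and $N^\alpha$. Let $\Delta$ have entry $E\rho_i^\alpha\rho_i^{\alpha'}$ in position $((\alpha,i),(\alpha',i))$, and zeros elsewhere. Then
$$\mathcal T_\ell(m,\Sigma)=\Big((m,\kappa_0^1,\kappa_0^2),\ J\Sigma J^T+(0\oplus\Delta)\Big),\qquad J=\begin{pmatrix}I\\ \operatorname{diag}(\kappa_1^1)W^1\\ \operatorname{diag}(\kappa_1^2)W^2\end{pmatrix}.\tag{2.3}$$

Start from the mean and covariance of $x$, and put $(m_\ell,\Sigma_\ell)=\mathcal T_\ell(m_{\ell-1},\Sigma_{\ell-1})$. These are the moments of a linear network with fresh Gaussian noise at each layer. For feed-forward networks in which $Ex$, the biases and the $\kappa_0$'s vanish, the blocks of (2.3) give (1.1) and its teacher and cross-covariance versions.

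### 2.2. Bounding the linearization error

Let $E_x$ and $\operatorname{Cov}_x$ denote moments over the input with the weights fixed. Define the event
$$\mathcal E=\big\{\|Z_\ell\|\le3\sqrt{Kd}\ \text{ and }\ r_\ell^{\alpha\alpha}\ge1/K\ \text{ for all }\ell,\alpha\big\},$$
where $r_\ell$ is computed from $\Sigma_{\ell-1}$.

**Theorem 2.1.** *We have*
$$\mathbf 1_{\mathcal E}\,\big(|E_xH_L-m_L|+\|\operatorname{Cov}_xH_L-\Sigma_L\|_F\big)=O_*(1).$$

*Proof.* See Section 4. ∎

We make three comments on the theorem.

First, the norm conditions in $\mathcal E$ fail with probability at most $Le^{-d/2}$. The other condition excludes vanishing preactivation variance. In the setting of (1.1), it follows from the norm conditions if the activations are fixed and not affine, and $\operatorname{tr}(C_1\Omega_0)$ and all $\operatorname{tr}C_\ell$ are of order $d$. This is because $\Omega_\ell^{\rm lin}\succeq\kappa_{*,\ell}^2I$.

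Second, every moment of the error is bounded. On $\mathcal E$, the error is therefore bounded in probability, and it exceeds $d^\epsilon$ with probability smaller than any power of $1/d$. This proves (1.2), together with its analogue for the cross-covariance of any two layers.

Third, the order is optimal. Take $x\sim N(0,I_d)$, one layer with $d$ independent $N(0,I_d/d)$ rows $w_i$, and $\sigma(t)=|t|-\sqrt{2/\pi}$. The $i$th diagonal error is $(1-2/\pi)(|w_i|^2-1)$, and $\sum_i(|w_i|^2-1)^2\to2$ in probability.

## 3. Learning the readout under a convex loss

### 3.1. Gaussian equivalence for regular features

Let $X=(u,v)\in\mathbb R^p\times\mathbb R^k$ consist of the student and teacher features. We assume $p,k\le Kd$ and $d/K\le n\le Kd$. Draw independently a teacher readout $\beta\sim N(0,I_k/d)$, copies $X_1,\dots,X_n$ of $X$, and standard normal noise variables $\varepsilon_1,\dots,\varepsilon_n$. For fixed $\lambda>0$, let $\hat\theta$ minimize
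$$R(\theta)=\frac1n\sum_{j=1}^n\psi(\theta\cdot u_j,\ \beta\cdot v_j,\ \varepsilon_j)+\frac\lambda2|\theta|^2.\tag{3.1}$$

The fixed measurable function $\psi$ combines the loss with the labeling rule. We assume that $\psi(a,s,\varepsilon)=c_0a^2+\psi_0(a,s,\varepsilon)$, where $c_0\ge0$, the function $\psi_0$ is convex in $a$, and
$$|\psi_0(0,s,\varepsilon)|+\operatorname{Lip}\psi_0(\cdot,s,\varepsilon)\le K(1+|s|+|\varepsilon|)^K.\tag{3.2}$$
This covers the square, absolute, Huber, logistic and hinge losses. The label may be any measurable function of $(s,\varepsilon)$ with polynomial growth.

We call $\psi$ *symmetric* if $\psi(-a,-s,-\varepsilon)=\psi(a,s,\varepsilon)$. Examples are logistic regression with labels $\operatorname{sgn}(s+\tau\varepsilon)$ and least squares with labels $s+\tau\varepsilon$.

Test performance is determined by the *test law* $\nu$. This is the conditional law of $(\hat\theta\cdot u,\beta\cdot v)$ given $(\hat\theta,\beta)$, for a fresh copy of $X$. We compare laws on $\mathbb R^2$ by
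$$\operatorname{dist}(\nu,\nu')=\sup\Big\{\Big|\int f\,d(\nu-\nu')\Big|:\ f\in C^1,\ |\nabla f(z)|\le1+|z|\Big\}.$$

**Theorem 3.1.** *For each $d$, let $X=(u,v)$ and $X'=(u',v')$ be $K$-regular, with means of norm at most $K$. Suppose that $\operatorname{tr}\operatorname{Cov}v\ge d/K$ and*
$$\|\operatorname{Cov}X-\operatorname{Cov}X'\|_F=o(\sqrt d).\tag{3.3}$$
*Assume that $Eu=Eu'=0$, or that $\psi$ is symmetric. Then there are deterministic numbers $F_d$ and $2\times2$ matrices $Q_d$, the same for $X$ and $X'$, such that in both models*
$$R(\hat\theta)-F_d\to0\qquad\text{and}\qquad\operatorname{dist}\big(\nu,N(0,Q_d)\big)\to0$$
*in probability as $d\to\infty$.*

*Proof.* See Section 5. ∎

Taking $X'$ Gaussian gives Gaussian equivalence. The quantities $F_d$ and $Q_d$ can then be computed in the Gaussian covariate model analyzed in [15].

Convergence in $\operatorname{dist}$ implies weak convergence. For labels $\operatorname{sgn}(s+\tau\varepsilon)$, the misclassification probabilities of the two models therefore differ by $o_P(1)$ whenever $[Q_d]_{11}$ stays away from zero.

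Concentration alone does not imply Gaussian equivalence [16], and two of our hypotheses reflect this. If $\beta$ were the first coordinate vector, then $\beta\cdot v$ could be far from normal. If $u=(|g|,0,\dots,0)$ for a standard normal $g$ and all labels equal $1$, then logistic regression has an asymptotically half-normal score. So the assumption that either the features are centered or $\psi$ is symmetric cannot be dropped.

### 3.2. Application to deep random features

Fix the weights in (2.1). Let $X=(u,v)$ be the blocks of $H_L$ given by the last student layer and the last teacher layer. Let $X'=(u',v')$ be the same blocks of a $N(m_L,\Sigma_L)$ vector. Primes denote the quantities obtained by learning from $X'$.

**Corollary 3.2.** *Suppose that, with probability tending to one, $\mathcal E$ holds and $\operatorname{tr}\operatorname{Cov}v'\ge d/K$. Assume one of the following:*

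1. *$X$ and $X'$ are centered by subtracting their means;*
2. *$m_L=0$ and $\psi$ is symmetric.*

*Then $\min R-\min R'\to0$ and $\operatorname{dist}(\nu,\nu')\to0$ in probability.*

*Proof.* See Section 5.5. ∎

Case 1 covers ReLU networks whose output features are centered. For odd activations, zero biases and centered Gaussian inputs, there is nothing to subtract. Case 2 covers the raw features in the setting of (1.1), whether or not the activations are odd.

## 4. Proof of Theorem 2.1

We bound the error made by one layer, and then show that later layers enlarge it by at most a constant factor. Write
$$D\big((m,\Sigma),(m',\Sigma')\big)=|m-m'|+\|\Sigma-\Sigma'\|_F.$$

### 4.1. Preliminaries

Let $\varphi$ and $\tilde\varphi$ have coefficients $a_k$ and $\tilde a_k$ in the orthonormal Hermite basis. For standard normal variables $g,\tilde g$ that are jointly normal with correlation $t$, Mehler's formula states that
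$$E\,\varphi(g)\tilde\varphi(\tilde g)=\sum_{k\ge0}a_k\tilde a_kt^k.\tag{4.1}$$
Since $\sum_kka_k^2=E\varphi'(g)^2$, this series is Lipschitz on $[-1,1]$ with constant $\operatorname{Lip}\varphi\cdot\operatorname{Lip}\tilde\varphi$.

**Lemma 4.1.** *Let $Y$ be centered and $C$-regular, of dimension at most $Cd$, with $E|Y|^2\ge d/C$. Put $\omega=Y/|Y|$, with a fixed unit vector used when $Y=0$. For deterministic $w$ and $M$,*
$$w\cdot\omega=O_*(|w|d^{-1/2}),\qquad\operatorname{Var}(\omega^TM\omega)\le C\|M\|_F^2\,d^{-2}.$$

**Lemma 4.2.** *Let $f$ be a vector-valued function of a standard Gaussian vector, with $|f|=O_*(d)$. Suppose that, for every $k$, the part of its Hermite expansion of degree above $k$ has $L^2$ norm at most $C_kd^{1-k/4}$. Then $|f|=O_*(\|f\|_{L^2}+d^{-1})$.*

Both lemmas are proved in Appendix B.

### 4.2. The error of one layer

**Lemma 4.3.** *Let $H$ be $C$-regular, of dimension at most $Cd$, with moments $(m,\Sigma)$. Let $H^+$ be obtained from $H$ by one layer (2.1), with deterministic $A^\alpha,b^\alpha,\sigma^\alpha$ and an independent $Z$. If $r^{\alpha\alpha}\ge1/C$ for both $\alpha$, then*
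$$\mathbf 1\{\|Z\|\le3\sqrt{Kd}\}\ D\big((E_xH^+,\operatorname{Cov}_xH^+),\ \mathcal T(m,\Sigma)\big)=O_*(1).$$

*Proof.* Put $\bar H=H-m$ and
$$S^\alpha=h^\alpha-\kappa_0^\alpha-\operatorname{diag}(\kappa_1^\alpha)W^\alpha\bar H,\qquad S=(S^1,S^2).$$
On the stated event, $\|J\|\le C$ and $S$ is $C$-regular. By (2.3), it suffices to bound
$$|E_xS|,\qquad\|E_x[S\bar H^T]\|_F,\qquad\|\operatorname{Cov}_xS-\Delta\|_F.\tag{4.2}$$
Each is at most $C\sqrt d$ on that event, so we may assume that $d$ is large.

*Step 1: reduction to the sphere.* Let $P$ project onto the orthogonal complement of $A^1m$ and $A^2m$. Put $Y^\alpha=PA^\alpha\bar H$, and let $\omega^\alpha$ be its direction in the range of $P$.

Since $I-P$ has rank at most two, Lemma A.1 gives
$$|(I-P)A^\alpha\bar H|=O_*(1),\qquad Y^\alpha\cdot Y^{\alpha'}=r^{\alpha\alpha'}d+O_*(\sqrt d).$$
With $\chi^{\alpha\alpha'}=r^{\alpha\alpha'}/\sqrt{r^{\alpha\alpha}r^{\alpha'\alpha'}}$, it follows that
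$$\Big|\omega^\alpha-\frac{A^\alpha\bar H}{\sqrt{r^{\alpha\alpha}d}}\Big|=O_*(d^{-1/2}),\qquad\omega^\alpha\cdot\omega^{\alpha'}=\chi^{\alpha\alpha'}+O_*(d^{-1/2}).\tag{4.3}$$

Write the residual in (2.2) as $\rho_i^\alpha=\varphi_i^\alpha(N^\alpha/\sqrt{r^{\alpha\alpha}})$. The function $\varphi_i^\alpha$ is $C$-Lipschitz, and its Hermite coefficients of degrees $0$ and $1$ vanish. Let $\xi_i$ be the rows of $Z$. Then
$$S_i^\alpha=\varphi_i^\alpha\big(\xi_i\cdot A^\alpha\bar H/\sqrt{r^{\alpha\alpha}d}\big).$$
Define $\eta_i^\alpha=\varphi_i^\alpha(\xi_i\cdot\omega^\alpha)$ and $e=S-\eta$. By (4.3), $E_x|e|^2\le C$ on the stated event.

For any random vector $V$, applying Cauchy–Schwarz to each column gives
$$\|\operatorname{Cov}_x(V,e)\|_F^2\le\|\operatorname{Cov}_xV\|\,E_x|e|^2.$$
Taking $V=\bar H$, $S$ and $e$, we see that replacing $S$ by $\eta$ changes each quantity in (4.2) by at most $C$.

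We bound the quantities involving $\eta$ without restricting $Z$. Condition on all the vectors $(I-P)\xi_i$. This fixes the $\mu_i^\alpha$, and hence the functions $\varphi_i^\alpha$. The vectors $P\xi_i$ remain independent and standard Gaussian on the range of $P$.

*Step 2: means, cross terms and off-diagonal entries.* Let $(\tilde H,\tilde\omega^1,\tilde\omega^2)$ be an independent copy of $(\bar H,\omega^1,\omega^2)$, and put $c_\alpha=\omega^\alpha\cdot\tilde\omega^\alpha$. Lemma 4.1 gives $c_\alpha=O_*(d^{-1/2})$.

Let $k_i^\alpha(t)=\sum_{l\ge2}a_l^2t^l$, where the $a_l$ are the Hermite coefficients of $\varphi_i^\alpha$. On $[-1,1]$ we have $|k_i^\alpha(t)|\le Ct^2$ and $|k_i^\alpha(t)-a_2^2t^2|\le C|t|^3$.

Write each square below as an expectation over the two copies, and integrate over the rows first. By (4.1), for $i\ne j$,
$$E(E_x\eta_i^\alpha)^2=E\,k_i^\alpha(c_\alpha)\le Cd^{-1},\tag{4.4}$$
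$$E(E_x[\eta_i^\alpha\eta_j^{\alpha'}])^2=E\,k_i^\alpha(c_\alpha)k_j^{\alpha'}(c_{\alpha'})\le Cd^{-2},\tag{4.5}$$
$$E\,|E_x[\eta_i^\alpha\bar H]|^2=E\big[k_i^\alpha(c_\alpha)\,\bar H\cdot\tilde H\big]\le Cd^{-1}.\tag{4.6}$$

The last inequality needs an argument. Since $E(\bar H\cdot\tilde H)^2=\operatorname{tr}\Sigma^2\le Cd$, the terms of degree at least three contribute at most $Cd^{-3/2}d^{1/2}$. For the quadratic term, write $\omega=\omega^\alpha$. Lemma 4.1 gives
$$E[c_\alpha^2\,\bar H\cdot\tilde H]=\sum_l\|E[\bar H_l\,\omega\omega^T]\|_F^2=\sum_l\sup_{\|M\|_F\le1}\operatorname{Cov}(\bar H_l,\omega^TM\omega)^2\le Cd\cdot d^{-2}.$$

The same identities apply to the parts of Hermite degree above $k$. They bound the squared $L^2$ norms of those parts by
$$C\,E\big[\max(|c_1|,|c_2|)^k(1+|\bar H\cdot\tilde H|)\big]\le C_kd^{(1-k)/2}.$$
The three functions of the rows in (4.4)–(4.6) are also $O_*(1)$, because $|\varphi_i^\alpha(t)|\le C(1+|t|)$ and $\|\Sigma\|\le C$. Lemma 4.2 now yields
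$$E_x\eta_i^\alpha=O_*(d^{-1/2}),\qquad E_x[\eta_i^\alpha\eta_j^{\alpha'}]=O_*(d^{-1}),\qquad|E_x[\eta_i^\alpha\bar H]|=O_*(d^{-1/2}).\tag{4.7}$$

*Step 3: diagonal entries.* Regard $f=E_x[\eta_i^\alpha\eta_i^{\alpha'}]$ as a function of $P\xi_i$. Its mean is the series (4.1) at $\omega^\alpha\cdot\omega^{\alpha'}$, averaged over $x$. The corresponding entry of $\Delta$ is the same series at $\chi^{\alpha\alpha'}$. The series is Lipschitz, so by (4.3) the two differ by $O(d^{-1/2})$.

Almost everywhere,
$$\nabla f=E_x\big[(\varphi_i^\alpha)'(\xi_i\cdot\omega^\alpha)\,\eta_i^{\alpha'}\omega^\alpha+(\varphi_i^{\alpha'})'(\xi_i\cdot\omega^{\alpha'})\,\eta_i^\alpha\omega^{\alpha'}\big].$$
Lemma 4.1 gives $\|E_x[\omega^\alpha(\omega^\alpha)^T]\|\le C/d$. Hence
$$|\nabla f|^2\le Cd^{-1}E_x\big[(\eta_i^\alpha)^2+(\eta_i^{\alpha'})^2\big]=O_*(d^{-1}).$$
By (A.1), $f$ differs from its entry of $\Delta$ by $O_*(d^{-1/2})$.

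Finally, sum the squares of these estimates and of those in (4.7). There are $O(d)$ indices $i$ and $O(d^2)$ pairs $(i,j)$. Thus $|E_x\eta|$, $\|E_x[\eta\bar H^T]\|_F$ and $\|E_x[\eta\eta^T]-\Delta\|_F$ are all $O_*(1)$. Passing from second moments to covariance costs $|E_x\eta|^2=O_*(1)$. ∎

### 4.3. Propagation through the layers

**Lemma 4.4.** *Suppose that $\|Z\|\le3\sqrt{Kd}$. On pairs $(m,\Sigma)$ with $\|\Sigma\|\le C$ and $r^{\alpha\alpha}\ge1/C$, the map $\mathcal T$ is Lipschitz for $D$, with a constant independent of $d$.*

*Proof.* For a standard normal $g$ and a scalar variance $r$,
$$\kappa_0=E\sigma(\mu+\sqrt r\,g),\qquad\kappa_1=r^{-1/2}E\big[g\,(\sigma(\mu+\sqrt r\,g)-\sigma(\mu))\big].$$
Both are Lipschitz in $(\mu,r)$ on $\mathbb R\times[1/C,C]$, and $|\kappa_1|\le K$.

An entry of $\Delta$ equals
$$\operatorname{Cov}\big(\sigma^\alpha(\mu_i^\alpha+N^\alpha),\sigma^{\alpha'}(\mu_i^{\alpha'}+N^{\alpha'})\big)-\kappa_{1,i}^\alpha\kappa_{1,i}^{\alpha'}r^{\alpha\alpha'}.$$
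At fixed correlation, this is Lipschitz in the means and standard deviations, by Cauchy–Schwarz. It is Lipschitz in the correlation by (4.1).

A change of size $\delta$ in $D$ moves $\mu^\alpha$ by at most $C\delta$ in Euclidean norm, and moves $r$ by at most $C\delta/\sqrt d$. It therefore moves $\kappa_0$, $J$ and $\Delta$ by at most $C\delta$ in Euclidean or Frobenius norm. As $\|J\|$ and $\|\Sigma\|$ are bounded, (2.3) gives the claim. ∎

*Proof of Theorem 2.1.* Let $\mathcal E_\ell$ impose the conditions of $\mathcal E$ up to layer $\ell$. On $\mathcal E_\ell$, the vector $H_\ell$ is $C$-regular and $\|\Sigma_\ell\|\le C$. Let $D_\ell$ be the distance between the moments of $H_\ell$ and $(m_\ell,\Sigma_\ell)$. Then $D_0=0$.

Condition on the first $\ell-1$ layers, and suppose that $\mathcal E_{\ell-1}$ holds and $r_\ell^{\alpha\alpha}\ge1/K$. Fix a small constant $c>0$.

If $D_{\ell-1}\le c\sqrt d$, the variances $r^{\alpha\alpha}$ computed from $\operatorname{Cov}_xH_{\ell-1}$ are at least $1/(2K)$. Lemmas 4.3 and 4.4 then give
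$$\mathbf 1_{\mathcal E_\ell}D_\ell\le C\,\mathbf 1_{\mathcal E_{\ell-1}}D_{\ell-1}+O_*(1).\tag{4.8}$$

Now suppose that $D_{\ell-1}>c\sqrt d$. On $\mathcal E_\ell$, both covariances at layer $\ell$ have Frobenius norm at most $C\sqrt d$. The two means of the new layer lie within $C\sqrt d$ of $\sigma(WE_xH_{\ell-1}+b)$ and $\sigma(Wm_{\ell-1}+b)$, respectively. So $D_\ell\le C(\sqrt d+D_{\ell-1})$, and (4.8) holds again.

Induction on $\ell$ completes the proof. ∎

## 5. Proofs for Section 3

Since $n$ and $d$ are comparable, we state all rates in terms of $n$.

### 5.1. A central limit theorem for inner products

**Lemma 5.1.** *Let $X$ be $K$-regular, of dimension $O(n)$, with $|EX|\le K$. Let $Y$ be centered and independent of $X$. Suppose that, for all deterministic $w$ and $M$,*
$$w\cdot Y=O_*(|w|n^{-1/2}),\qquad Y^TMY-E[Y^TMY]=O_*(\|M\|n^{-1/2}).\tag{5.1}$$
*Put $\tau=\operatorname{tr}(\operatorname{Cov}X\operatorname{Cov}Y)$. Then*
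$$E\big|E[e^{iX\cdot Y}\mid Y]-e^{-\tau/2}\big|^2\le Cn^{-1/2}.$$

*Proof.* Since $(EX)\cdot Y=O_*(n^{-1/2})$, we may take $X$ centered. Put $\Gamma=\operatorname{Cov}Y$. Then $\|\Gamma\|\le C/n$, $|Y|=O_*(1)$ and $0\le\tau\le C$.

Let $T$ be the matrix of Lemma A.1(c). It is independent of $Y$. For $0\le t\le1$, write $e_t=e^{itX\cdot Y}$ and $\phi(t)=Ee_t$. By (A.2) and (5.1),
$$\phi'(t)=-tE[Y^TTY\,e_t]=-tE[\operatorname{tr}(T\Gamma)\,e_t]+O(n^{-1/2}).$$

Next apply the $l$th coordinate of (A.2) to the function $(\Gamma X)_le_t$, and sum over $l$. This gives
$$E[X^T\Gamma X\,e_t]=E[\operatorname{tr}(T\Gamma)\,e_t]+itE[(\Gamma X)^TTY\,e_t].$$
The last term is $O(n^{-1/2})$, because $|\Gamma X|=O_*(n^{-1/2})$. Lemma A.1(b) gives $X^T\Gamma X=\tau+O_*(n^{-1/2})$. Therefore $\phi'(t)=-t\tau\phi(t)+O(n^{-1/2})$, and
$$Ee^{iX\cdot Y}=e^{-\tau/2}+O(n^{-1/2}).$$

Apply this also to the difference of two independent copies of $X$. We obtain $E|E[e^{iX\cdot Y}\mid Y]|^2=e^{-\tau}+O(n^{-1/2})$. Expanding the square proves the lemma. ∎

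### 5.2. Smooth losses: preliminaries

Call $\psi$ *smooth* if it is $C^3$ and convex in $a$, all first and second partial derivatives of $\psi'=\partial_a\psi$ are bounded, and $\psi$ and $\nabla\psi$ are bounded on $\{a=0\}$. In this subsection and the next, $\psi$ is smooth.

We work with a more general problem. The $X_j$ are independent, and each has the law of either $X$ or $X'$. The vector $\hat\theta$ minimizes
$$\mathcal R(\theta)=\sum_{j=1}^n\psi(\theta\cdot u_j,\beta\cdot v_j,\varepsilon_j)+n\big(\tfrac12\theta^TB_1\theta+\theta^TB_2\beta\big),\tag{5.2}$$
where $B_1\succeq\lambda I$ and $B_2$ are deterministic with bounded norm.

For a fixed $j$, let $\mathcal R^\circ$ omit the $j$th loss term. Let $\theta^\circ$ be its minimizer, and let $\mathsf H^\circ\succeq n\lambda I$ be its Hessian at $\theta^\circ$. All estimates below are uniform in $j$ and in the choice of the $n$ laws.

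**Lemma 5.2.** *For $\theta=\hat\theta$ or $\theta^\circ$, we have $|\theta|=O_*(1)$, and $Y=(\theta-E\theta,\beta)$ satisfies (5.1). Moreover, $\min\mathcal R-E\min\mathcal R=O_*(\sqrt n)$.*

*Proof.* We treat $\hat\theta$; the argument for $\theta^\circ$ is the same. Let $U$ and $V$ have rows $u_j$ and $v_j$. Their operator norms are $O_*(\sqrt n)$ by Lemma A.1(d). Strong convexity gives $|\hat\theta|\le|\nabla\mathcal R(0)|/(n\lambda)=O_*(1)$.

Let $z_j=\psi'(\hat\theta\cdot u_j,\beta\cdot v_j,\varepsilon_j)$. Then $|z|=O_*(\sqrt n)$ and
$$U^Tz+n(B_1\hat\theta+B_2\beta)=0.\tag{5.3}$$
Differentiate (5.3) with respect to $(U,V,\varepsilon,\beta)$, and denote variations by dots. With $\mathsf H\succeq n\lambda I$ the Hessian at $\hat\theta$, we find
$$-\mathsf H\dot\theta=\dot U^Tz+U^T\big[D_1\dot U\hat\theta+D_2(\dot V\beta+V\dot\beta)+D_3\dot\varepsilon\big]+nB_2\dot\beta,$$
where the $D_i$ are bounded diagonal matrices. Consequently,
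$$|\dot\theta|\le O_*(n^{-1/2})\big(\|\dot U\|_F+\|\dot V\|_F+|\dot\varepsilon|+\sqrt n|\dot\beta|\big).$$

The tuple $(U,V,\varepsilon,\sqrt n\beta)$ is $C$-regular. So the Jacobian of $Y$ with respect to the underlying Gaussian vector has norm $O_*(n^{-1/2})$. Now (A.1) gives (5.1).

For the last claim, note that $|\nabla\psi|\le C(1+|a|)$. Differentiating (5.2) at the minimizer shows that $\min\mathcal R$ has gradient $O_*(\sqrt n)$ in the same Gaussian vector. Apply (A.1) again. ∎

For $\gamma\ge0$, let $\pi_\gamma(a,s,\varepsilon)$ be the unique solution of $\pi=\psi'(a-\gamma\pi,s,\varepsilon)$. The Moreau envelope of $\psi$ is
$$\mathcal M_\gamma(a,s,\varepsilon)=\psi(a-\gamma\pi_\gamma,s,\varepsilon)+\tfrac12\gamma\pi_\gamma^2.$$
Monotonicity of $\psi'$ and implicit differentiation give
$$0\le\partial_a\pi_\gamma\le C,\qquad|\partial_s\pi_\gamma|\le C,\qquad|\pi_\gamma|+|\partial_\gamma\pi_\gamma|\le C(1+|a|),\qquad\partial_\gamma\mathcal M_\gamma=-\tfrac12\pi_\gamma^2.\tag{5.4}$$
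For bounded $\gamma$, the gradient of $\mathcal M_\gamma$ in $(a,s)$ has norm at most $C(1+|a|)$.

**Lemma 5.3.** *Put $a^\circ=\theta^\circ\cdot u_j$, $s_j=\beta\cdot v_j$ and $\gamma^\circ=\operatorname{tr}(\operatorname{Cov}(u_j)(\mathsf H^\circ)^{-1})\in[0,C]$. Then $|\hat\theta-\theta^\circ|=O_*(n^{-1/2})$, and*
$$z_j=\pi_{\gamma^\circ}(a^\circ,s_j,\varepsilon_j)+O_*(n^{-1/2}),$$
$$\min\mathcal R-\min\mathcal R^\circ=\mathcal M_{\gamma^\circ}(a^\circ,s_j,\varepsilon_j)+O_*(n^{-1/2}).$$

*Proof.* Let $w=(\mathsf H^\circ)^{-1}u_j$ and $\gamma=u_j\cdot w$. Condition on everything except $X_j$ and use Lemma A.1. We find that $a^\circ=O_*(1)$, and that $|w|$, $\gamma-\gamma^\circ$ and $u_i\cdot w$ for $i\ne j$ are all $O_*(n^{-1/2})$.

Put $\pi=\pi_\gamma(a^\circ,s_j,\varepsilon_j)=O_*(1)$ and $\theta^+=\theta^\circ-\pi w$. The $j$th loss term has gradient $\pi u_j$ at $\theta^+$. Taylor's formula gives
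$$\nabla\mathcal R^\circ(\theta^+)=-\pi u_j+\sum_{i\ne j}\delta_iu_i,\qquad|\delta_i|\le C\pi^2(u_i\cdot w)^2=O_*(n^{-1}).$$
Thus $|\nabla\mathcal R(\theta^+)|\le\|U\||\delta|=O_*(1)$. By strong convexity, both $|\hat\theta-\theta^+|$ and $\mathcal R(\theta^+)-\min\mathcal R$ are $O_*(n^{-1})$. Since $|u_j|=O_*(\sqrt n)$, it follows that $z_j=\pi+O_*(n^{-1/2})$.

A second Taylor expansion gives
$$\mathcal R^\circ(\theta^+)=\min\mathcal R^\circ+\tfrac12\gamma\pi^2+O\Big(\sum_{i\ne j}|\pi\,u_i\cdot w|^3\Big),$$
and the remainder is $O_*(n^{-1/2})$. This proves the claims with $\gamma$ in place of $\gamma^\circ$. By (5.4), the replacement costs $O_*(n^{-1/2})$. ∎

Lemma 5.1 controls only the centered part of the readout. The next lemma removes its mean.

**Lemma 5.4.** *We have $|E\hat\theta|+|E\theta^\circ|\le Cn^{-1/4}$.*

*Proof.* If $\psi$ is symmetric, changing the signs of $\beta$ and all the $\varepsilon_j$ changes the signs of both minimizers. Their means are then zero.

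Otherwise $Eu_j=0$ for all $j$. Put $\bar\theta=E\hat\theta$, so that $|\bar\theta|\le C$. Taking expectations in (5.3) gives
$$\lambda|\bar\theta|^2\le-\frac1n\sum_jE[z_j\,\bar\theta\cdot u_j].\tag{5.5}$$

Fix $j$ and put $y=\theta^\circ-E\theta^\circ$. Lemma 5.3 gives $|E\theta^\circ-\bar\theta|\le Cn^{-1/2}$, so $a^\circ=y\cdot u_j+\bar\theta\cdot u_j+O_*(n^{-1/2})$. Since $\pi_\gamma$ is nondecreasing in its first argument, $\pi_\gamma(a+b,s,\varepsilon)\,b\ge\pi_\gamma(a,s,\varepsilon)\,b$ for every real $b$. Hence
$$E[z_j\,\bar\theta\cdot u_j]\ge E\big[\pi_{\gamma^\circ}(y\cdot u_j,\beta\cdot v_j,\varepsilon_j)\,\bar\theta\cdot u_j\big]-Cn^{-1/2}.$$

Apply (A.2) to $X_j$, with all other variables fixed. By (5.4), the expectation on the right has absolute value at most
$$C\,E\big|(\bar\theta,0)^TT(y,0)\big|+C\,E\big|(\bar\theta,0)^TT(0,\beta)\big|.$$
The matrix $T$ is bounded and independent of $(y,\beta)$. By Lemma 5.2, this expression is $O(n^{-1/2})$. Now (5.5) gives $|\bar\theta|^2\le Cn^{-1/2}$. ∎

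**Lemma 5.5.** *Let $\theta=\hat\theta$ or $\theta^\circ$. Let $(u,v)$ have the law of $X$ or $X'$, and be independent of $(\theta,\beta)$. Write $\Omega=\operatorname{Cov}u$, $\Phi=\operatorname{Cov}(u,v)$, $\Psi=\operatorname{Cov}v$, and*
$$Q=\begin{pmatrix}\operatorname{tr}(\Omega\operatorname{Cov}\theta)&E[\theta^T\Phi\beta]\\E[\theta^T\Phi\beta]&d^{-1}\operatorname{tr}\Psi\end{pmatrix}.$$
*The conditional law $\nu$ of $(\theta\cdot u,\beta\cdot v)$ given $(\theta,\beta)$ satisfies $E\operatorname{dist}(\nu,N(0,Q))\to0$. The matrix $Q$ is bounded, and it changes by $o(1)$ if $(u,v)$ is given the other law.*

*Proof.* Fix $t\in\mathbb R^2$. Apply Lemma 5.1 with $Y=(t_1(\theta-E\theta),t_2\beta)$, for which $\tau=t^TQt$. Lemma 5.4 gives $(E\theta)\cdot u=O_*(n^{-1/4})$. So the characteristic function of $\nu$ satisfies
$$E\big|\hat\nu(t)-e^{-t^TQt/2}\big|^2\to0.\tag{5.6}$$

We also have $E\int|z|^4d\nu\le C$. Convolve both laws with $N(0,h^2I_2)$, where $h\le1$. This changes their expected distance by at most $Ch$. Normalize test functions by $f(0)=0$. The region $|z|>B\ge1$ then contributes at most $CB^{-2}$. On the remaining region, use Cauchy–Schwarz and Plancherel's identity. This yields
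$$E\operatorname{dist}(\nu,N(0,Q))\le Ch+CB^{-2}+C_B\Big(\int E\big|\hat\nu(t)-e^{-t^TQt/2}\big|^2e^{-h^2|t|^2}dt\Big)^{1/2}.$$
The integral tends to zero by (5.6) and dominated convergence. Let $h\to0$ and $B\to\infty$.

Finally, Lemma 5.2 gives $\|\operatorname{Cov}((\theta,\beta))\|_F\le Cn^{-1/2}$. The claims about $Q$ follow from Cauchy–Schwarz and (3.3). ∎

### 5.3. Proof of Theorem 3.1 for smooth losses

We first compare the minimum values. Put $f_\gamma(a,s)=E_\varepsilon\mathcal M_\gamma(a,s,\varepsilon)$. Lemmas 5.3 and 5.5 show that
$$E\min\mathcal R-E\min\mathcal R^\circ=E\int f_{\gamma^\circ}\,dN(0,Q^\circ)+o(1),$$
where $Q^\circ$ is the matrix of Lemma 5.5 for $\theta^\circ$ and $X_j$.

Now change the law of $X_j$ from that of $X$ to that of $X'$. This leaves $\mathcal R^\circ$ unchanged and moves $Q^\circ$ by $o(1)$. It also moves $\gamma^\circ$ by $o(1)$, by (3.3) and the bound $\|(\mathsf H^\circ)^{-1}\|_F\le Cn^{-1/2}$. Thus $E\min\mathcal R$ changes by $o(1)$, uniformly in $j$. Replacing the $n$ samples one at a time gives
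$$n^{-1}\big(E\min\mathcal R-E\min\mathcal R'\big)\to0,\tag{5.7}$$
where $\mathcal R$ uses only $X$ and $\mathcal R'$ uses only $X'$.

Take $B_1=\lambda I$, $B_2=0$ and $F_d=E\min R$. Then (5.7) and Lemma 5.2 prove the first assertion.

We next compare the test laws. Let $q(\theta)$ be $\theta^T\Omega\theta$ or $\theta^T\Phi\beta$, with $\Omega$ and $\Phi$ taken from $X$ in both models. For $0<t\le1$, strong convexity gives
$$0\le\min R+tq(\hat\theta)-\min(R+tq)\le\frac{t^2}{2\lambda}|\nabla q(\hat\theta)|^2.$$
Hence
$$Eq(\hat\theta)=t^{-1}\big(E\min(R+tq)-E\min R\big)+O(t).$$

The function $n(R+tq)$ has the form (5.2). Apply (5.7), and then let $t\to0$. It follows that $Eq(\hat\theta)$ differs by $o(1)$ between the two models. By Lemmas 5.4 and 5.5, so do their matrices $Q$. Take $Q_d$ to be the matrix for $X$. Lemma 5.5 now proves the second assertion. ∎

### 5.4. Proof of Theorem 3.1 for general losses

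For $0<\delta\le1$, multiply $\psi_0$ by the indicator of $\{|s|,|\varepsilon|\le1/\delta\}$. Convolve the result in each variable with an even smooth probability density of width $\delta$, and add $c_0a^2$. Call the resulting function $\psi_\delta$.

It is smooth in the sense of Section 5.2, and it is symmetric if $\psi$ is. It satisfies (3.2) with a constant independent of $\delta$. Define
$$e_\delta(s,\varepsilon)=\sup_a\frac{|\psi_\delta(a,s,\varepsilon)-\psi(a,s,\varepsilon)|}{(1+|a|)^{3/2}}.$$

By (3.2), $e_\delta$ is bounded by a fixed polynomial in $|s|$ and $|\varepsilon|$. For almost every $(s,\varepsilon)$, Lebesgue's differentiation theorem gives $\psi_\delta\to\psi$ at all rational $a$. The Lipschitz bound makes the convergence locally uniform in $a$, and the denominator controls large $|a|$. Thus $e_\delta\to0$ almost everywhere.

Given $v_j$, the variable $s_j=\beta\cdot v_j$ is $N(0,|v_j|^2/d)$. In both models, this variance lies in $[1/C,C]$ with probability tending to one. This follows from the trace assumption, (3.3) and Lemma A.1(b). For such variances, the density of $s_j$ is at most a constant times a fixed Gaussian density. Dominated convergence gives
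$$\lim_{\delta\to0}\limsup_{d\to\infty}E\,e_\delta(s_j,\varepsilon_j)^4=0.\tag{5.8}$$

Let $R_\delta$ and $\hat\theta_\delta$ be the objective and minimizer for $\psi_\delta$. Comparison with $\theta=0$, using (3.2), shows that $|\hat\theta|$ and $|\hat\theta_\delta|$ are $O_*(1)$ uniformly in $\delta$. Hölder's inequality gives
$$|R(\theta)-R_\delta(\theta)|\le C\Big(\frac1n\sum_je_\delta(s_j,\varepsilon_j)^4\Big)^{1/4}\Big(1+\frac{\|U\|^2|\theta|^2}n\Big)^{3/4}.$$

Both $|\min R-\min R_\delta|$ and $\frac\lambda2|\hat\theta-\hat\theta_\delta|^2$ are at most the sum of this bound at $\hat\theta$ and at $\hat\theta_\delta$. The two test laws are within distance
$$C\big(1+|\hat\theta|+|\hat\theta_\delta|+|\beta|\big)\,|\hat\theta-\hat\theta_\delta|.$$
By (5.8), all these quantities tend to zero in probability as $d\to\infty$ and then $\delta\to0$.

Choose $\delta=\delta_d\to0$ slowly enough that the conclusion of Section 5.3 holds along $\psi_{\delta_d}$. The corresponding $F_d$ and $Q_d$ satisfy the theorem. ∎

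### 5.5. Proof of Corollary 3.2

On $\mathcal E$, both $X$ and $X'$ are $C$-regular given the weights. By Theorem 2.1, their means and covariances are within distance $M$ of each other, except with probability at most $C/M+o(1)$.

For fixed $M$, the hypotheses of Theorem 3.1 then hold in either case, with a larger $K$. That theorem applies to every sequence of such weights, so its convergence is uniform over them. Integrate over the weights, and let $M\to\infty$. ∎

## Appendix A. Basic facts on regular vectors

Let $g$ and $g'$ be independent standard Gaussian vectors. We use Gaussian concentration for Lipschitz functions, together with two further classical facts.

The Maurey–Pisier inequality [19] states that, for integrable locally Lipschitz $f$ and $q\ge1$,
$$\|f(g)-Ef(g)\|_{L^q}\le C_q\,\big\||\nabla f(g)|\big\|_{L^q}.\tag{A.1}$$

The Gaussian covariance identity [3, 18] states that, if $f_1,f_2$ and their gradients are square integrable, then
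$$\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1E[\nabla f_1(g_t)\cdot\nabla f_2(g)]\,dt,\qquad g_t=tg+\sqrt{1-t^2}\,g'.$$

**Lemma A.1.** *Let $X=F(g)$ be $K$-regular, put $\bar X=X-EX$, and let $w$ and $M$ be deterministic.*

*(a) $w\cdot\bar X=O_*(|w|)$.*

*(b) $\bar X^TM\bar X-E[\bar X^TM\bar X]=O_*(\|M\|_F)$.*

*(c) There is a matrix $T=T(g)$ with $\|T\|\le K^2$ such that*
$$E[\bar Xf(X)]=E[T\,\nabla f(X)]\tag{A.2}$$
*for every $C^1$ function $f$ whose gradient has polynomial growth.*

*(d) If $U$ has $n$ independent $K$-regular rows of dimension $O(n)$, with means of norm at most $K$, then $\|U\|=O_*(\sqrt n)$.*

*Proof.* Part (a) follows from (A.1). It implies that $|(M+M^T)\bar X|=O_*(\|M\|_F)$, so (A.1) also gives (b).

For (c), use the covariance identity and take $T=\int_0^1E[DF(g_t)\mid g]\,DF(g)^T\,dt$.

For (d), note that $\|EU\|\le K\sqrt n$. For unit vectors $a$ and $b$, the variable $a^T(U-EU)b$ is a centered $K$-Lipschitz function of a Gaussian vector. Gaussian concentration and a union bound over $1/4$-nets of the two spheres finish the proof. ∎

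## Appendix B. Auxiliary proofs for Section 4

*Proof of Lemma 4.1.* Put $\varrho=\frac12(E|Y|^2)^{1/2}$ and $\hat\omega=Y/\max(|Y|,\varrho)$. Then $\hat\omega$ is $Cd^{-1/2}$-regular. By Lemma A.1(b) and Markov's inequality, $P(\hat\omega\ne\omega)\le C_qd^{-q}$ for every $q$. Both vectors have norm at most one, so it suffices to prove the claims for $\hat\omega$.

The first follows from $|w\cdot\hat\omega|\le|w\cdot Y|/\varrho$. For the second, (A.1) and the first claim give
$$\operatorname{Var}(\hat\omega^TM\hat\omega)\le Cd^{-1}E|(M+M^T)\hat\omega|^2\le Cd^{-2}\|M\|_F^2.\qquad∎$$

*Proof of Lemma 4.2.* Fix $q>2$ and an integer $k\ge8(q-1)$. Write $f=f_1+f_2$, where $f_1$ is the part of degree at most $k$. Gaussian hypercontractivity [13, Chapter 5], applied to each coordinate and combined with Minkowski's inequality, gives
$$\|f_1\|_{L^{2q}}\le(2q-1)^{k/2}\|f\|_{L^2}.$$
In particular, $\|f_2\|_{L^{2q}}\le C_qd$. Interpolation with $\vartheta=1/(q-1)$ now yields
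$$\|f_2\|_{L^q}\le\|f_2\|_{L^2}^\vartheta\,\|f_2\|_{L^{2q}}^{1-\vartheta}\le C_qd^{1-k\vartheta/4}\le C_qd^{-1}.\qquad∎$$
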